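\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title[Estimating equations for S-Gini indices]{The resolution limit of U-statistic estimating equations for S-Gini indices and income shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An S-Gini index of integer order $\nu$ solves an unbiased U-statistic estimating equation with no nuisance parameter. We determine how closely this can be imitated for other orders. With $k$ observations, a single U-statistic has worst-case bias of order $k^{-2\nu}$ at best. We construct a ratio of two U-statistics whose estimand is within $O(k^{-2\nu-1})$ of the index, and prove that this exponent is optimal. The obstruction applies to every statistical method. If two populations are compared in infinitely many strata, with $k$ observations from each, a common difference of S-Gini indices is identified only up to a set of worst-case width $k^{-2\nu-1}$, apart from logarithmic factors. For Lorenz ordinates and top income shares the exact order is $k^{-2}$. We also find the minimax rate with $N$ strata. For non-integer $\nu>1$ it is parametric up to $N=k^{2\nu-1}$. Beyond that power of $k$ it is $k^{-\nu}\Lambda^{-\nu-1+o(1)}$, where $\Lambda\asymp\min(k,\log N)$.
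\end{abstract}
\maketitle

\section{Introduction}
The S-Gini family of Donaldson and Weymark (1980) and Yitzhaki (1983) attaches a parameter of inequality aversion, $\nu$, to the Gini index. This parameter expresses a value judgement, and there is no economic reason for it to be an integer. The exact statistical theory, however, is confined to integers.

Demuynck (2012) gave an estimator of the absolute index that is unbiased for integer $\nu$. Jing et al. (2009) introduced jackknife empirical likelihood (JEL) for U-statistics, and Wang and Zhao (2016) used it to compare two Gini indices. Sreelakshmi et al. (2017) showed that the relative S-Gini index of integer order is the root $\theta$ of an equation
\begin{equation}\label{ee}
E\{\theta A(X_1,\ldots,X_k)-B(X_1,\ldots,X_k)\}=0,\qquad k=\nu,
\end{equation}
and based their JEL interval on it. For other orders one can jackknife a plug-in estimator, as Peng et al. (2012) did for risk measures. This gives up exact unbiasedness.

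The loss matters when many samples are pooled, because sampling errors then average out and biases do not (Neyman and Scott, 1948). Suppose that two populations are compared in each of $N$ strata, with $k$ incomes from each. The distributions vary freely between strata, but the difference of the two indices is a common number. For integer $\nu\le k$, equation \eqref{ee} gives an estimator of this difference in the style of Mantel and Haenszel (1959), which is consistent as $N\to\infty$. We ask what can be achieved for the other members of the family and for income shares.

The closest results concern exact representations. Casalaina-Martin et al. (2017) studied losses and identification functions depending on several observations. Han et al. (2025) constructed such losses for polynomial distortions, and noted that their Gini deviations of non-integer order are not expectations of kernels. Cao et al. (2026) showed that an exact finite-sample representation at finitely many probability levels requires a piecewise polynomial distortion.

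Approximation theory offers two benchmarks for the error when no exact representation exists. With $A=1$, the best error has order $k^{-2\nu}$ (Bernstein, 1938). If incomes take only two known values and $A$ is free, the problem is one of rational approximation, and the error is exponentially small in $\sqrt k$ (Newman, 1964; Stahl, 2003).

We show that neither benchmark gives the nonparametric answer. A suitable $A$ gains exactly one power of $k$, and in the stratified problem no procedure gains more. The orders of the errors are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & one U-statistic & equation \eqref{ee} & identified set\\ \hline
S-Gini, $\nu$ not an integer & $k^{-2\nu}$ & $k^{-2\nu-1+o(1)}$ & $k^{-2\nu-1+o(1)}$\\
Lorenz ordinate & $k^{-1}$ & $k^{-2}$ & $k^{-2}$\\ \hline
\end{tabular}
\end{center}
The first column is classical and refers to the absolute indices. The other two are proved here, for absolute and relative indices, and to our knowledge are new.

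Several tools are borrowed. Clearing the denominators in a sum of rational approximants is a device of Beigel et al. (1995). Our use of several grids follows Smolyak (1963). Intersecting convex hulls of level sets appear in Casalaina-Martin et al. (2017). Polynomial estimators and moment-matching priors come from Lepski et al. (1999), Cai and Low (2011) and Jiao et al. (2015), and the effective degree $\sqrt{k\log N}$ occurs in Vinayak et al. (2019). The additional difficulty here is that the target must be exactly constant under each prior.

Section 2 constructs the estimating equations. Section 3 proves the limits of identification. Section 4 treats finitely many strata, and Section 5 states what remains open.

\section{Estimating equations for S-Gini indices of any order}
We first fix the notation. Let $\cF$ be the class of all distributions on $[a,a+1]$, where $a>0$. Unbounded incomes are covered in Corollary \ref{tails}. For $F\in\cF$ put $u(x)=P(X>a+x)$, so that the mean is $\mu=a+\int_0^1u$. The absolute and relative S-Gini indices are
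\[
S_\nu=\int_0^1\{u(x)-u(x)^\nu\}\,dx,\qquad R_\nu=S_\nu/\mu .
\]
For $0<p<1$, the generalized and ordinary Lorenz ordinates are
\[
GL_p=\int_0^pF^{-1}(t)\,dt=pa+\int_0^1\{u(x)-1+p\}_+\,dx,\qquad L_p=GL_p/\mu .
\]
The income share of the top fraction $1-p$ is $1-L_p$. Throughout, $\nu>0$ is not an integer. The letters $c,C$ denote positive constants that depend only on fixed parameters such as $a,\nu,p$ and may change from line to line.

For an index $T$, the least error of an equation of the form \eqref{ee} is
\[
\rho_k(T)=\inf_{A,B}\ \sup_{F\in\cF}\Big|T(F)-\frac{E_FB}{E_FA}\Big|.
\]
The infimum is over integrable kernels of degree $k$ with $E_FA>0$ for all $F\in\cF$.

We use three classical facts. The distance from $u^\nu$ to the polynomials of degree at most $\ell$, in the supremum norm on $[0,1]$, is of exact order $\ell^{-2\nu}$ (Bernstein, 1938). Also, a polynomial $f$ of degree at most $D$ satisfies the inequalities of Markov and Bernstein (DeVore and Lorentz, 1993, Chapter 4):
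\begin{gather}
\|f'\|_\infty\le 2D^2\|f\|_\infty,\label{markov}\\
|f(w)|\le e^{Dy}\|f\|_\infty\quad\text{if } w\in\mathbb C,\ y\ge0,\ |w|+|1-w|\le\cosh y.\label{ellipse}
\end{gather}
Here $\|\cdot\|_\infty$ is taken over $[0,1]$.

Our construction removes a polynomial from $u^\nu$ so that the remainder has small total variation. Since a survival function is monotone, the integral of the remainder can then be evaluated on a grid. On average, only a bounded number of poles is needed at each grid point.

\begin{lemma}\label{approx}
Let $n=\lceil\nu\rceil$. For every integer $K\ge2$ there are polynomials $P_K,Q_K$ of degree at most $nK$, with $\|u^\nu-P_K\|_\infty\le CK^{-2\nu}$ and $\|Q_K\|_\infty\le1$, having the following property. For every integer $r\ge2$ there are $M\le Cr$ triples $(c_j,\lambda_j,x_j)$ with
\[
|c_j|\le CK^{-2\nu-2},\qquad r^{-C}\le K^2\lambda_j\le r^C,\qquad x_j\in[0,1],
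\]
such that every $v:[0,1]\to[0,1]$ with at most two monotone pieces satisfies
\begin{equation}\label{main}
\Big|\int_0^1v^\nu-\int_0^1P_K(v)-\sum_{j=1}^M\frac{c_jQ_K(v(x_j))}{\lambda_j+v(x_j)}\Big|\le\frac{C}{rK^{2\nu}}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\|f\|_V$ for $\|f\|_\infty$ plus the total variation of $f$ on $[0,1]$. This norm is submultiplicative. Put $\sigma=\nu-n+1\in(0,1)$ and, with $u=\sin^2\vartheta$,
\[
J(u)=\frac{\sin^2K\vartheta}{K^2\sin^2\vartheta},\qquad Q_K(u)=\{K^2uJ(u)\}^n=\sin^{2n}K\vartheta .
\]
The polynomial $J$ has degree $K-1$, and $J(0)=1$. Its zeros all lie in $(0,1]$, and one of them is $\sin^2(\pi/K)$. Hence $J(-\lambda)\ge1+K^2\lambda/\pi^2$ for $\lambda>0$. In the formula
\[
u^\nu=\frac{\sin\pi\sigma}{\pi}\int_0^\infty\frac{u^n\lambda^{\sigma-1}}{\lambda+u}\,d\lambda
\]
substitute
\[
\frac1{\lambda+u}=\frac{1-J(u)^n/J(-\lambda)^n}{\lambda+u}+\frac{J(u)^n}{J(-\lambda)^n(\lambda+u)}.
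\]
The first term is a polynomial in $u$. For fixed $K$ its coefficients are $O(1/(1+\lambda))$, so it can be integrated. We obtain $u^\nu=P_K(u)+e(u)$, where $\deg P_K\le nK$,
\[
e(u)=g(u)\int\frac{u}{\lambda+u}\,m(d\lambda),\qquad
m(d\lambda)=\frac{\sin\pi\sigma}{\pi}\,\frac{\lambda^{\sigma-1}d\lambda}{J(-\lambda)^n},
\]
and $g=u^{n-1}J^n=K^{2-2n}J\sin^{2n-2}K\vartheta$.

On $0\le\vartheta\le\pi/2$, both $J$ and $K^{-1}|dJ/d\vartheta|$ are at most $C\min\{1,(K\vartheta)^{-2}\}$. Therefore $\|g\|_V\le CK^{2-2n}$. The mass of $m$ is at most $CK^{-2\sigma}$, and $\|u/(\lambda+u)\|_V\le2$. Thus $\|e\|_V\le CK^{-2\nu}$.

Next we discretize $m$. Fix an integer $C_0\ge2/\min(\sigma,1-\sigma)$. For $l\ge1$, the mass of $m$ outside $[K^{-2}2^{-C_0l},K^{-2}2^{C_0l}]$ is at most $C4^{-l}K^{-2\sigma}$, and we discard it. Divide the rest into $2C_0l$ intervals $I=[b,2b]$. By Carath\'eodory's theorem, the restriction of $m$ to $I$ can be replaced by a positive measure on $I$ with at most $2l+1$ atoms and the same moments of orders $0,\ldots,2l$. Call the resulting measure $m_l$. Define $e_l$ in the same way as $e$, with $m_l$ in place of $m$, and put $e_0=0$.

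With $b_0=3b/2$ and $y=u/(b_0+u)$ we have
\[
\frac{u}{\lambda+u}=\sum_{i\ge0}(1-\lambda/b_0)^i\,y(1-y)^i,\qquad\lambda\in I.
\]
Here $|1-\lambda/b_0|\le1/3$ and $\|y(1-y)^i\|_V\le3$. The terms with $i\le2l$ have the same integral under $m$ and $m_l$. It follows that
\begin{equation}\label{levels}
\|e-e_l\|_V\le C4^{-l}K^{-2\nu},\qquad l\ge0 .
\end{equation}
Each $e_l$ is a sum of at most $Cl^2$ multiples of functions $Q_K(u)/(\lambda+u)$. The coefficients are at most $CK^{-2n-2\sigma}=CK^{-2\nu-2}$.

Let $h=\lfloor\log_2r\rfloor$. For $1\le l\le h$, replace $\int_0^1(e_l-e_{l-1})(v(x))\,dx$ by its Riemann sum on $2^{h-l}$ equal cells. The total variation of $f\circ v$ is at most $3\|f\|_V$ for any $f$. By \eqref{levels}, the total error, including that from omitting $e-e_h$, is at most
\[
CK^{-2\nu}\Big(4^{-h}+\sum_{l=1}^h4^{-l}2^{l-h}\Big)\le CK^{-2\nu}/r .
\]
The number of terms is at most $C\sum_l l^22^{h-l}\le Cr$. Finally, $l\le h$ gives $r^{-C_0}\le K^2\lambda_j\le r^{C_0}$.
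\end{proof}

\begin{theorem}\label{upper}
For all $k\ge1$,
\[
\rho_k(S_\nu)+\rho_k(R_\nu)\le Ck^{-2\nu-1},\qquad \rho_k(GL_p)+\rho_k(L_p)\le Ck^{-2}.
\]
\end{theorem}

\begin{proof}
The indices are bounded, so we may assume that $k$ is large. A product $u(y_1)\cdots u(y_d)$ is the expectation of $\prod_iI(X_i>a+y_i)$. Apply Lemma \ref{approx} to $v=u$ and use the common denominator
\[
\prod_{j=1}^M\{\lambda_j+u(x_j)\}>0 .
\]
The resulting approximation to $S_\nu$ is a ratio of expectations of bounded kernels of degree at most $nK+M$. This degree is below $k$ if $K=r=\lfloor ck\rfloor$ with $c$ small, and \eqref{main} gives the bound.

For $GL_p$, write $u_0=1-p$ and
\[
2(u-u_0)_+=u-u_0+\{(u-u_0)^2\}^{1/2}.
\]
Apply the lemma with $\nu=1/2$ to $v=(u-u_0)^2$. This only doubles the degrees. For $R_\nu$ and $L_p$, multiply the denominator by $\mu\ge a$.
\end{proof}

These kernels have the form \eqref{ee} and involve no nuisance parameter. After symmetrization, their jackknife pseudo-values are linear in $\theta$, as in the integer case.

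\section{Limits of identification for S-Gini indices and income shares}
A stratum consists of independent samples of size $k$ from $F$ and $G$. Call $\theta$ and $\theta'$ \emph{indistinguishable} if there are finitely supported priors $\pi,\pi'$ on $\cF^2$ such that $T(F)-T(G)$ equals $\theta$ on the support of $\pi$, equals $\theta'$ on the support of $\pi'$, and
\begin{equation}\label{match}
\int F^{\otimes k}\otimes G^{\otimes k}\,d\pi=\int F^{\otimes k}\otimes G^{\otimes k}\,d\pi'.
\end{equation}
An infinite sequence of strata drawn independently from $\pi$ then has the same law as one drawn from $\pi'$. Let $w_k(T)$ be the supremum of $|\theta-\theta'|$ over indistinguishable values. This is the worst-case width of the identified set.

Given kernels $A,B$ and the two samples $\mathbf X,\mathbf Y$, put
\begin{equation}\label{MH}
U=B(\mathbf X)A(\mathbf Y)-A(\mathbf X)B(\mathbf Y),\qquad V=A(\mathbf X)A(\mathbf Y).
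\end{equation}
If $E_FB/E_FA$ is uniformly within $\rho$ of $T(F)$, then $|EU-\theta EV|\le2\rho EV$ whenever $T(F)-T(G)=\theta$. This inequality is preserved under mixing. Hence
\begin{equation}\label{wrho}
w_k(T)\le4\rho_k(T).
\end{equation}

We now bound $w_k$ from below. The next lemma includes a thinning parameter for use in Section 4. For $0<H\le1$, write $F_H=(1-H)\delta_a+HF$.

\begin{lemma}\label{priors}
Let $T$ be $S_\nu$ or $R_\nu$. For every integer $d\ge2$ and every $0<H\le1$ there are two finitely supported priors satisfying \eqref{match} with $k=d$, on whose supports $T(F_H)-T(G_H)$ takes constant values $\theta,\theta'$ with
\[
|\theta-\theta'|\ge cH^\nu(d\log d)^{-2\nu-1}.
\]
\end{lemma}

\begin{proof}
Priors that match for one sample size match for all smaller sizes, so we may take $d$ large. Set
\begin{gather*}
\ell=\lceil(2\nu+2)\log d\rceil,\qquad \varepsilon=d^{-(2\nu+1)/\min(\nu,1)},\\
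r=1+\lceil2d\log_2(4/\varepsilon)\rceil,\qquad \tau_0=1/(125d^2).
\end{gather*}

\emph{Step 1: a polytope on which the two indices almost agree.}
By Bernstein's theorem and the duality of best approximation, there are two finitely supported probability measures on $[0,1]$ whose first $\ell$ moments agree and whose $\nu$-th moments differ by at least $c\ell^{-2\nu}$. Their decreasing rearrangements are right-continuous step functions $\gamma_\pm:[0,1)\to[0,1]$ with
\[
\int\gamma_+^i=\int\gamma_-^i\quad(1\le i\le\ell),\qquad
\kappa:=\int\gamma_+^\nu-\int\gamma_-^\nu\ge c\ell^{-2\nu}.
\]

Divide $[0,1)$ into blocks $I_j=[(j-1)/r,j/r)$. For each $j$ we define two pairs of survival functions, $\mathbf s_j$ and $\mathbf b_j$. All four functions equal $1$ to the left of $I_j$ and $0$ to its right. On $I_j$, both members of $\mathbf s_j$ equal $1$, while the members of $\mathbf b_j$ are $\gamma_+(rx-j+1)$ and $\gamma_-(rx-j+1)$.

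Let $\mathcal K$ be the simplex of formal convex combinations $z=\sum_i(s_i\mathbf s_i+b_i\mathbf b_i)$. Each $z$ gives survival functions $(u,v)$ of a pair $(F,G)$ with equal means. All these distributions are supported on one finite set. With $\Delta(z)=\int(u^\nu-v^\nu)$ we have
\begin{equation}\label{diff}
T(F_H)-T(G_H)=-H^\nu\Delta(z)/\omega(z).
\end{equation}
Here $\omega=1$ for $S_\nu$, and $\omega$ is the mean of $F_H$ for $R_\nu$. In both cases $\min(a,1)\le\omega\le a+1$.

On $I_i$ the two survival functions are $s+b_i\gamma_\pm$ for some constant $s\ge s_i$. If $0<b_i\le s_i$, expand $(s+b_iy)^\nu$ about $y=1/2$. This is a binomial series in a variable of modulus at most $1/3$, and its terms of degree at most $\ell$ cancel in $\Delta$. Consequently,
\begin{equation}\label{thin}
\Big|\int_{I_i}(u^\nu-v^\nu)\Big|\le C3^{-\ell}/r\qquad\text{whenever }b_i\le s_i .
\end{equation}
Let $\Sigma_j$ be the convex hull of the points $\mathbf s_i$ and $\mathbf f_i=(\mathbf s_i+\mathbf b_i)/2$ for $i\le j$. Then $|\Delta|\le Cd^{-2\nu-2}$ on $\Sigma_r$.

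\emph{Step 2: short segments that meet two fixed levels.}
For $2\le j\le r$, $z'\in\Sigma_{j-1}$ and $z''\in\Sigma_r$, consider the segment in $\mathcal K$ given by
\begin{equation}\label{segment}
z_\tau=(1-\varepsilon)\{(1-\tau)z'+\tau\mathbf b_j\}+\varepsilon z'',\qquad0\le\tau\le\tau_0 .
\end{equation}
It starts in $\Sigma_r$. Along it, \eqref{thin} applies to every block other than $I_j$. On $I_j$, the survival functions are within $\varepsilon$ of $\tau\gamma_\pm$. Therefore
\[
\Delta(z_{\tau_0})\ge(\tau_0^\nu\kappa-Cd^{-2\nu-1})/r-Cd^{-2\nu-2}.
\]
Put
\[
\delta=\frac{\tau_0^\nu\kappa}{4(a+1)r}\ge c(d\log d)^{-2\nu-1}.
\]
For large $d$, the function $\Delta/\omega$ is below $\delta$ at $z_0$ and above $2\delta$ at $z_{\tau_0}$. Thus every segment \eqref{segment} meets both of the compact sets
\[
\mathcal K_1=\{\Delta/\omega=\delta\},\qquad\mathcal K_2=\{\Delta/\omega=2\delta\}.
\]

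\emph{Step 3: a nonzero polynomial $\Pi$ on $\mathcal K$ of degree at most $2d$ has no zero on at least one segment \eqref{segment}.}
Let $M_j$ be the maximum of $|\Pi|$ on $(1-\varepsilon)\Sigma_j+\varepsilon\Sigma_r$. Since $\Sigma_r$ has nonempty interior in $\mathcal K$, we have $M_r>0$. On the segment from $\mathbf s_1$ to any point of $\Sigma_r$, the bound $|\Pi|\le M_1$ holds along the initial fraction $\varepsilon$. Inequality \eqref{ellipse} gives
\[
M_r\le(4/\varepsilon)^{2d}M_1\le2^{r-1}M_1 .
\]
Hence $0<M_j\le2M_{j-1}$ for some $j\ge2$.

Choose $z'\in\Sigma_{j-1}$ and $z''\in\Sigma_r$ so that $M_{j-1}$ is attained at $z_0=(1-\varepsilon)z'+\varepsilon z''$. Define
\[
\phi(t_1,t_2)=\Pi\big(z_0+(1-\varepsilon)\{t_1(\mathbf s_j-z')+t_2(\mathbf f_j-z')\}\big).
\]
On the square $[0,1/2]^2$ we have $|\phi|\le M_j\le2|\phi(0,0)|$. By \eqref{markov}, each application of $2\partial_2-\partial_1$ multiplies the supremum norm on this square by at most $48d^2$. Since $\Pi(z_\tau)=\phi(-\tau,2\tau)$, Taylor's formula yields
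\[
|\Pi(z_\tau)-\Pi(z_0)|\le2(e^{48d^2\tau}-1)|\Pi(z_0)|<|\Pi(z_0)|,\qquad0\le\tau\le\tau_0 .
\]

\emph{Step 4: separation.}
The coordinates of the law $F^{\otimes d}\otimes G^{\otimes d}$ are polynomials in $z$ of degree at most $2d$. The laws arising from $\mathcal K_1$ and from $\mathcal K_2$ have compact convex hulls in a finite-dimensional space. If these hulls were disjoint, a separating hyperplane would give a polynomial of degree at most $2d$ that is negative on $\mathcal K_1$ and positive on $\mathcal K_2$. By Step 2 it would vanish somewhere on every segment \eqref{segment}, contrary to Step 3. The hulls therefore meet. This provides the priors, and \eqref{diff} gives $|\theta-\theta'|=H^\nu\delta$.
\end{proof}

\begin{theorem}\label{sgini}
Let $T$ be $S_\nu$ or $R_\nu$. For all $k\ge2$,
\[
c\,(k\log k)^{-2\nu-1}\le w_k(T)\le4\rho_k(T)\le Ck^{-2\nu-1}.
\]
\end{theorem}

\begin{proof}
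Combine Lemma \ref{priors}, for $d=k$ and $H=1$, with \eqref{wrho} and Theorem \ref{upper}.
\end{proof}

For a Lorenz ordinate the singularity lies inside the unit interval. The priors can then be written down, and no logarithm is lost.

\begin{theorem}\label{lorenz}
Let $T$ be $GL_p$ or $L_p$. For all $k\ge1$,
\[
ck^{-2}\le w_k(T)\le4\rho_k(T)\le Ck^{-2}.
\]
The lower bound holds even if $G$ is fixed and known.
\end{theorem}

\begin{proof}
Only the first inequality remains to be shown. Let $m=k+1$, $y_i=(i-1/2)/m$ and $\kappa=\min(p,1-p)/4$. Divide $[1/3,2/3)$ into $m$ consecutive equal intervals $I_i$. For $0\le t\le1$, define $F_t\in\cF$ by
\[
F_t(a+x)=\begin{cases}
p/2+\kappa t^2/2,&0\le x<1/3,\\
p+\kappa(y_i-t),&x\in I_i,\\
(1+p)/2+\kappa(t-t^2/2),&2/3\le x<1 .
\end{cases}
\]
The mean does not depend on $t$, and
\[
GL_p(F_t)=GL_p(F_0)+\frac\kappa3\Big\{\frac1m\sum_{i=1}^m(t-y_i)_+-\frac{t^2}2\Big\}.
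\]
At $t=j/(2m)$, the expression in braces is $0$ for even $j$ and $-1/(8m^2)$ for odd $j$.

Give $t=j/(2m)$ the weight $2^{1-2m}\binom{2m}{j}$. The even $j$ form one prior and the odd $j$ form another. The law $F_t^{\otimes k}$ is a polynomial in $t$ of degree at most $2k<2m$, so its difference of order $2m$ vanishes. This is \eqref{match}. The two values of $GL_p$ differ by $\kappa/(24m^2)$. Dividing by the common mean gives the result for $L_p$.
\end{proof}

The same orders hold for incomes with Pareto-type tails, including tails with infinite variance.

\begin{corollary}\label{tails}
Let $\alpha>1$, and for S-Gini indices let also $\alpha\nu>1$. Theorems \ref{sgini} and \ref{lorenz} remain true if $\cF$ is replaced by the class of distributions on $[a,\infty)$ with $u(x)\le x^{-\alpha}$ for $x\ge1$. The integrals defining the indices then extend over $[0,\infty)$.
\end{corollary}

\begin{proof}
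The new class contains $\cF$, so the lower bounds persist. The integrand of $GL_p$ vanishes outside a fixed bounded interval, so Theorem \ref{upper} carries over to Lorenz ordinates.

For S-Gini indices, treat $[0,1]$ as before and put $\eta=\alpha\nu-1$. For $j\ge0$, the integral of $u^\nu$ over $[2^j,2^{j+1}]$ equals $2^{-j\eta}\int_0^1v_j^\nu$, where $v_j(y)=2^{j\alpha}u(2^j(1+y))\le1$. Apply Lemma \ref{approx} to $v_j$ with $r_j=\lfloor r2^{-j\eta/2}\rfloor$, using $P_K$ alone if $r_j<2$. In either case the error is at most $C2^{-j\eta/2}K^{-2\nu}/r$. These errors sum to at most $CK^{-2\nu}/r$, and there are at most $Cr$ denominators in all.

The kernel for $2^{-j\eta}\int v_j^i$ is nonnegative with mean at most $2^{-j\eta}$. Hence the series of polynomial kernels converges absolutely in mean. Take $K=r=\lfloor ck\rfloor$ as before.
\end{proof}

\begin{remark}
The lower bounds do not depend on the presence of atoms. Spreading each atom over a sufficiently short interval changes the indices by a uniformly small amount. The segments \eqref{segment} still meet both levels of $T(F_H)-T(G_H)$. In Theorem \ref{lorenz}, the curve still alternates between two slightly closer levels, and a divided difference supplies the weights.
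\end{remark}

\section{Minimax estimation from many strata}
We now observe $N$ independent strata, with $F_i,G_i\in\cF$ and $T(F_i)-T(G_i)=\theta$ for all $i$. Let $\cR(N,k)$ be the infimum over estimators of the supremum of $E|\widehat\theta-\theta|$ over all such configurations. The kernels of Theorem \ref{upper} are too variable for this purpose. To modify them we need a variance bound.

\begin{lemma}\label{variance}
Let $f$ be a polynomial of degree at most $D\le m$, where $m\ge2$. Let $\widehat f$ be the U-statistic for $f(u)$ based on $m$ Bernoulli$(u)$ variables. Then
\[
\operatorname{Var}\widehat f\le m^{-1}\|f'\|_\infty^2\exp\{e^2D^2/(m-1)\}.
\]
\end{lemma}

\begin{proof}
We may assume $0<u<1$. Put $\varphi=\sqrt{u(1-u)}$. The inequality $|u+w|\le u+\operatorname{Re}w+|w|^2/(2u)$ and its analogue for $1-u$ give
\[
|u+\varphi z|+|1-u-\varphi z|\le1+|z|^2/2\le\cosh|z|.
\]
By \eqref{ellipse}, $|f'(u+\varphi z)|\le e^{D|z|}\|f'\|_\infty$. Cauchy's estimate then gives $\varphi^l|f^{(l+1)}(u)|/l!\le(eD/l)^l\|f'\|_\infty$. The Hoeffding decomposition and the bound $\binom{m-1}{l}\ge\{(m-1)/l\}^l$ now yield
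\[
\operatorname{Var}\widehat f=\sum_{l=0}^{D-1}\frac{\varphi^{2l+2}f^{(l+1)}(u)^2}{\{(l+1)!\}^2\binom m{l+1}}
\le\frac{\|f'\|_\infty^2}{m}\Big[1+\sum_{l\ge1}\Big\{\frac{e^2D^2}{(m-1)l}\Big\}^l\Big].
\]
The claim follows from $l^l\ge l!$.
\end{proof}

\begin{theorem}\label{minimax}
Let $\nu>1$ be a non-integer, let $T$ be $S_\nu$ or $R_\nu$, and let $k\ge2$. Put $\Lambda=\min\{k,\lceil\log4N\rceil\}$.
\begin{enumerate}
\item If $N\le k^{2\nu-1}$, then $c(Nk)^{-1/2}\le\cR(N,k)\le C(Nk)^{-1/2}$.
\item If $N\ge k^{2\nu-1+\epsilon}$ for a fixed $\epsilon>0$, then
\[
\frac{c\,(\log\Lambda)^{-2\nu-1}}{k^\nu\Lambda^{\nu+1}}\le\cR(N,k)\le\frac{C\,(\log\Lambda)^{\nu+1}}{k^\nu\Lambda^{\nu+1}}.
\]
\end{enumerate}
Both lower bounds hold for every $N$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Fix $G$, and let all $F_i$ equal $(1-t)\delta_a+t\delta_{a+1}$. The index is a smooth nonconstant function of $t$. Le Cam's two-point method, applied at an interior point where its derivative is nonzero, gives $c(Nk)^{-1/2}$.

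Next apply Lemma \ref{priors} with $d=\Lambda$ and $H=\Lambda/(e^2k)$, and sample from $(F_H,G_H)$. Each observation comes from $F$ or $G$ with probability $H$, and otherwise equals $a$. Condition on these selections. The two mixture laws of a stratum then coincide, unless more than $\Lambda$ observations are selected in one of the samples. This is impossible if $\Lambda=k$. Otherwise it has probability at most
\[
2(ekH/\Lambda)^\Lambda=2e^{-\Lambda}\le1/(2N).
\]
The laws of all $N$ strata are thus within total variation distance $1/2$. It follows that $\cR(N,k)\ge|\theta-\theta'|/4$, which is the lower bound in (2).

\emph{Upper bounds.} We prove that, for a sufficiently small $c_0>0$ and all integers $2\le r\le c_0k$,
\begin{equation}\label{tradeoff}
\cR(N,k)\le Ck^{-\nu}r^{-\nu-1}+r^{Cr}(Nk)^{-1/2}.
\end{equation}
Apply Lemma \ref{approx} with $K=\lceil\sqrt{kr}\rceil$. By adding terms with $c_j=0$, we may assume $r\le M\le Cr$. Split a sample into a main part of size $m=\lfloor k/2\rfloor$ and $M$ further parts of size $s=\lfloor k/(2M)\rfloor$. If $c_0$ is small, then $nK\le m$ and $ck/r\le s\le k/r$.

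From the main part compute the mean $\bar X$ and the U-statistics $\widehat P$ and $\widehat Q_j$ for $\int P_K(u)$ and $Q_K(u(x_j))$. By \eqref{markov},
\[
\|P_K'-P_{\lceil K/2\rceil}'\|_\infty\le CK^{2-2\nu},\qquad K\ge3.
\]
Since $\nu>1$, telescoping gives $\|P_K'\|_\infty\le C$. Also $\|Q_K'\|_\infty\le CK^2$. Lemma \ref{variance} and Minkowski's inequality yield
\begin{equation}\label{moments}
\operatorname{Var}\widehat P\le e^{Cr}/k,\qquad E\widehat Q_j^2\le ke^{Cr}.
\end{equation}

In the $j$-th further part, let $Z_j$ indicate that some observation exceeds $a+x_j$. Let $W_j$ be the position of the first such observation, with $W_j=s$ if there is none. Then
\[
EW_j=\sum_{i=0}^{s-1}\{1-u(x_j)\}^i,\qquad EZ_j=u(x_j)EW_j .
\]
Hence $A_j=\lambda_jW_j+Z_j$ has mean $\{\lambda_j+u(x_j)\}EW_j$. For every sample it lies between $\min(1,\lambda_js)$ and $1+\lambda_js$, and so in $[r^{-C},r^C]$. For $T=S_\nu$ take
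\[
A=\prod_jA_j,\qquad B=(\bar X-a-\widehat P)\prod_jA_j-\sum_jc_j\widehat Q_jW_j\prod_{i\ne j}A_i .
\]
For $T=R_\nu$ keep $B$ and multiply $A$ by $\bar X$.

The parts are independent, so $E_FB/E_FA$ is the approximation given by \eqref{main}. Its error is at most $\beta=Ck^{-\nu}r^{-\nu-1}$. Moreover $|c_j|W_j\le Ck^{-\nu}$ and $k^{1-2\nu}\le k^{-1}$. Together with \eqref{moments} and $\|u^\nu-P_K\|_\infty\le Ck^{-\nu}$, this gives
\[
r^{-Cr}\le A\le r^{Cr},\qquad E_F\{B-T(F)A\}^2\le r^{Cr}/k .
\]

Form $U_i,V_i$ in stratum $i$ as in \eqref{MH}, and set
\[
\widehat\theta=\frac{\sum_iU_i}{\sum_iV_i},\qquad\theta^*=\frac{\sum_iEU_i}{\sum_iEV_i}.
\]
Then $|\theta^*-\theta|\le2\beta$. The identity
\[
U_i-\theta V_i=\{B(\mathbf X_i)-T(F_i)A(\mathbf X_i)\}A(\mathbf Y_i)-A(\mathbf X_i)\{B(\mathbf Y_i)-T(G_i)A(\mathbf Y_i)\}
\]
and the bound $\beta^2\le C/k$ show that $E(U_i-\theta^*V_i)^2\le r^{Cr}/k$. The sum $\sum_i(U_i-\theta^*V_i)$ has independent terms and mean zero, while $\sum_iV_i\ge Nr^{-Cr}$ always. This proves \eqref{tradeoff}.

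Both upper bounds are trivial for bounded $k$, so let $k$ be large. The choice $r=2$ gives (1). Under the hypothesis of (2), $\Lambda$ is large and $(Nk)^{-1/2}\le k^{-\nu}N^{-\eta}$ for some $\eta>0$. Take $r=\lfloor c_1\Lambda/\log\Lambda\rfloor$, with $c_1$ so small that $r\le c_0k$ and $r^{Cr}\le CN^{\eta/2}$. The second term of \eqref{tradeoff} is then at most $Ck^{-\nu}\Lambda^{-\nu-1}$, and the first gives the stated bound.
\end{proof}

For integer $\nu\le k$, the U-statistic of Sreelakshmi et al. (2017) gives kernels with $\beta=0$, and the same argument yields risk $O((Nk)^{-1/2})$ for every $N$. For $\nu=5/2$, in contrast, that rate holds up to $N=k^4$ and fails at every larger power of $k$. Even infinitely many strata leave an error of order $k^{-6}$, up to logarithmic factors.

\section{Conclusion}
We have found the exponent at which an estimating equation of the form \eqref{ee} can approximate an S-Gini index of non-integer order, and the exact order for Lorenz ordinates. Choosing the denominator kernel freely gains one power of $k$ over the best single U-statistic. In stratified comparisons, the remaining error is a failure of identification that no other method can remove. An estimator of Mantel--Haenszel type attains the minimax rate up to powers of $\log\Lambda$.

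Several questions remain. The bounds of Theorem \ref{sgini} differ by a power of $\log k$. Theorem \ref{minimax} does not give the precise rate in the transition just above $N=k^{2\nu-1}$. Our identification bound for S-Gini indices lets both populations vary, so the sharp width when $G$ is known is open, although the bounds on $\rho_k$ concern a single population. Finally, the constants have not been optimized, and we make no claim about numerical performance at small $k$.

\end{document}
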